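\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\uu}{\bm{u}}
\newcommand{\p}{\bm{p}}
\newcommand{\g}{\bm{g}}
\newcommand{\Ack}{\mathsf{A}}
\newcommand{\Los}{\mathsf{L}}
\newcommand{\Del}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}

\title{Feedback Deletion Codes with Lost Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error communication over the adversarial binary deletion channel when the feedback link also deletes symbols. The receiver answers each symbol it gets with one bit. During $n$ transmissions, an adversary deletes up to $\delta n$ symbols and up to $\sigma n$ answers, and a sender who hears nothing cannot tell which of the two was lost. We determine the maximal asymptotic rate for $\sigma\le\min\{\delta,(1-\delta)/9\}$. In this range, a lost acknowledgment costs exactly as much as an insertion does under noiseless feedback. In particular, the rate is $1-h(\delta)$ for $\sigma=\delta\le 1/10$. It is attained by repeating each symbol until it is acknowledged. At high noise our formula fails, and a sender who sometimes gives up does better. For fixed $\delta\in(1/2,1)$, the maximal rate has order $\Delta^2\log(1/\Delta)$ as $\Delta=1-\delta-\sigma\downarrow0$, whereas the formula has order $\Delta^2$. All upper bounds hold even if the answers are arbitrarily long.
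\end{abstract}

\section{Introduction}

Few channels with a constant fraction of adversarial errors have a known maximal rate, and the classical examples use noiseless feedback. Berlekamp~\cite{Ber} and Zigangirov~\cite{Zig} settled the case of binary substitutions. Maringer, Polyanskii, Vorobyev and Welter~\cite{MPVW} then found the maximal rate $R_{id}(\tau)$ of binary feedback codes correcting a fraction $\tau$ of insertions and deletions. For $\tau\le\sqrt5-2$ it equals
\begin{equation}\label{eq:G}
G(\tau):=(1+\tau)\left(1-h\left(\frac{\tau}{1+\tau}\right)\right).
\end{equation}
In their model deletions are the easy errors. The sender sees that nothing has arrived and sends the symbol again, so a fraction $\delta$ of deletions alone leaves the rate $1-\delta$.

This remedy relies on silence having only one meaning. We ask what happens if \emph{the feedback travels over a deletion channel too}. A silent step then means that either the symbol or its acknowledgment was lost. Sending the symbol again may create a duplicate, and moving on may leave a deletion. The sender can make this choice differently at every step, depending on the message and on all earlier feedback.

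The dilemma is familiar from link protocols. The alternating bit protocol~\cite{BSW} resolves it by attaching a control bit to each packet, which leaves no room for data when a packet is a single bit. Finite-state protocols for unreliable links were studied in~\cite{AWYU}, and noisy feedback for memoryless channels in~\cite{Sah,AD}. For adversarial noise in both directions, the work on interactive codes for erasures~\cite{GKZ} and for insertions and deletions~\cite{BGMO} concentrates on the tolerable fraction of errors. We are not aware of an earlier study of the maximal rate in our setting.

Two approaches follow from known codes. The sender can ignore the feedback and use a deletion-correcting code, or always retransmit and use a code correcting duplications (sticky insertions). If $\delta n$ symbols can be lost in each direction, the Gilbert--Varshamov-type bounds for these codes~\cite{Lev,GDKK} give redundancy $(2+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$. We find the optimal redundancy exactly for $\delta\le1/10$, and it is asymptotically half as large.

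The functions in our answer also occur in list decoding without feedback. Random codes are list-decodable from deletions at rates up to $1-h(\delta)$~\cite{HSS}. Con, Doron and Ribeiro~\cite{CDR} proved that this is optimal up to a term $o(\delta)$, and that $G$ is the list-decoding capacity for insertions. Their upper bounds concern fixed codewords and do not apply to a sender who reacts to the channel.

\subsection{Notation}

Logarithms are to base $2$, except for $\ln$, and $h$ is the binary entropy function. We write $[M]=\{1,\dots,M\}$, $\bar c=1-c$ for a bit $c$, and $c^k$ for $k$ copies of $c$. Concatenation is written as juxtaposition. A \emph{run} of a string is a maximal block of equal symbols. A string $\uu$ has length $|\uu|$ and $r(\uu)$ runs. For $0\le\tau<1$, differentiation gives
\begin{equation}\label{eq:var}
G(\tau)=\sup_{0<\alpha<1}\bigl(\log(2-\alpha)+\tau\log\alpha\bigr).
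\end{equation}

\subsection{Problem statement}

The sender holds a message $m\in[M]$ and transmits one bit in each of $n$ steps. Whenever a bit reaches the receiver, it is appended to the received string. The receiver then returns a one-bit \emph{reply}, which may be any function of that string. In each step the adversary takes one of three actions:
\begin{itemize}
\item[$\Ack$:] the bit and its reply both arrive;
\item[$\Los$:] the bit arrives and its reply is lost;
\item[$\Del$:] the bit is deleted, so there is no reply.
\end{itemize}
After $\Ack$ the sender observes the reply. After $\Los$ or $\Del$ the sender observes only silence. Each transmitted bit is a function of $m$ and of the earlier observations. As in~\cite{MPVW}, the receiver does not know in which steps its symbols were sent, and it decodes from the final received string alone.

The adversary knows the code and the message, and uses $\Del$ at most $d$ times and $\Los$ at most $s$ times. Let $M(n,d,s)$ be the largest $M$ for which some code always decodes correctly. For $0\le\delta<1$ and $\sigma\ge0$, we seek
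\[
R(\delta,\sigma):=\limsup_{n\to\infty}\frac{\log M(n,\lfloor\delta n\rfloor,\lfloor\sigma n\rfloor)}{n}.
\]
The case $\sigma=0$ is the model of~\cite{MPVW} restricted to deletions. Throughout, $d=\lfloor\delta n\rfloor$, $s=\lfloor\sigma n\rfloor$, and
\[
\tau:=\frac{\sigma}{1-\delta},\qquad \lambda:=\frac{\delta}{1-\delta},\qquad \Delta:=1-\delta-\sigma .
\]

\subsection{Our contribution}

Our main result is an exact formula.

\begin{theorem}\label{th:main}
If $\sigma\le\min\{\delta,(1-\delta)/9\}$, then
\begin{equation}\label{eq:main}
R(\delta,\sigma)=(1-\delta)\,G\left(\frac{\sigma}{1-\delta}\right).
\end{equation}
In particular, $R(\delta,\delta)=1-h(\delta)$ for $\delta\le1/10$. The right-hand side of~\eqref{eq:main} is a lower bound on $R(\delta,\sigma)$ whenever $\delta+\sigma<1$.
\end{theorem}

Since $1/9<\sqrt5-2$, formula~\eqref{eq:main} can be written as $(1-\delta)R_{id}(\sigma/(1-\delta))$. Thus each deletion wastes one step, and each lost reply has the price of one insertion under noiseless feedback. This is so even though retransmission can only lengthen runs, while an insertion can also split them.

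Some restriction on the noise is necessary in Theorem~\ref{th:main}.

\begin{theorem}\label{th:high}
The following statements hold.
\begin{enumerate}
\item If $\Delta>0$, then $R(\delta,\sigma)\ge\frac1{12}\Delta^2\log(1/\Delta)$.
\item If $\delta\ge1/2$ and $\Delta\le0$, then $R(\delta,\sigma)=0$.
\item For fixed $\delta\in(1/2,1)$, we have $R(\delta,\sigma)=\Theta(\Delta^2\log(1/\Delta))$ as $\Delta\downarrow0$.
\end{enumerate}
\end{theorem}

The inequality $1-h(x)\le(1-2x)^2$ shows that the right-hand side of~\eqref{eq:main} is at most $\Delta^2/(1-\delta+\sigma)$. Hence $R(\delta,\delta)/(1-h(\delta))$, which equals $1$ for $\delta\le1/10$, tends to infinity as $\delta\uparrow1/2$. Also, $R(\delta,\delta)$ is positive exactly when $\delta<1/2$. Without feedback the threshold is strictly smaller~\cite{GHL}.

Most of the work goes into the upper bounds, which must cover every way of reacting to silence. They remain valid if each reply contains the entire received string. So, in the range of~\eqref{eq:main}, one-bit replies are as good as replies of any length.

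\subsection{Outline}

Section~\ref{sec:upper} derives the upper bounds from estimates on weighted sets of outputs. Section~\ref{sec:lower} describes two codes, which give the lower bounds. The estimates are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Upper bound on $R(\delta,\sigma)$}\label{sec:upper}

Deleting the last $d$ symbols shows that $R(\delta,\sigma)\le1-\delta$. This is the upper bound in Theorem~\ref{th:main} for $\sigma=0$, so in this section we assume $\delta,\sigma>0$.

We use a packing argument in which outputs are weighted according to their number of runs, as is customary for deletion codes~\cite{KK}. We first replace the two budgets of the adversary by prices, and then recover the budgets by adjusting the prices during the transmission.

\subsection{Weighted sets of outputs}

Fix a code and a message. Extend the encoder beyond step $n$ by letting it send zeros. A \emph{state} $S$ is a finite sequence of actions. It determines everything that the two parties have seen.

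Fix $z,\zeta\in(0,1)$. A sequence of actions with $l$ actions $\Los$ and $e$ actions $\Del$ has \emph{weight} $z^l\zeta^e$. Let $f_S(\uu)$ be the largest weight of a sequence that starts from $S$ and delivers exactly the string $\uu$. If there is no such sequence, put $f_S(\uu)=0$. For $B\ge1$, define
\[
\mu(\uu):=\frac1{2B}\binom{B-1}{r(\uu)-1}^{-1}\quad(\uu\in\{0,1\}^B),
\qquad
Z_B(S):=\sum_{\uu\in\{0,1\}^B}\mu(\uu)f_S(\uu).
\]
Note that $\mu$ is a probability distribution on $\{0,1\}^B$. We call $W>0$ \emph{admissible} for $(z,\zeta)$ if
\begin{equation}\label{eq:adm}
Z_B(S)\ge\frac{W^{-B}}{2B}
\end{equation}
for all codes, messages, states $S$ and lengths $B$.

\subsection{From admissible numbers to rates}

The upper bounds follow from three lemmas.

\begin{lemma}\label{lem:reduction}
Let $\Gamma\ge0$. Suppose that for all $z,\zeta\in(0,1)$ there is an admissible $W$ with
\[
\log W+\tau\log z+\lambda\log\zeta\le\Gamma .
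\]
Then $R(\delta,\sigma)\le(1-\delta)\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:simple}
The numbers $2$ and $1/(z\zeta)$ are admissible. If $K$ is a positive integer and $\rho:=z\zeta^{-K}<1$, then
\[
W=\zeta^{-K}\left(1+\frac{1-\rho}{1-\rho^K}\right)
\]
is admissible as well.
\end{lemma}

\begin{lemma}\label{lem:key}
Let $0<\alpha\le3/7$ and $\gamma:=\min\{\alpha,2/7\}$. If $z\zeta=\alpha^2/\gamma$, then $2-\alpha$ is admissible.
\end{lemma}

Lemmas~\ref{lem:simple} and~\ref{lem:key} are proved in Section~\ref{sec:analysis}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Here $\tau\le\lambda$ and $\tau\le1/9$. Put $\theta=z\zeta$. By Lemma~\ref{lem:reduction}, it suffices to find an admissible $W$ with $\log W+\tau\log\theta\le G(\tau)$.

If $\theta\le2/7$, then Lemma~\ref{lem:key} gives $W=2-\theta$, and~\eqref{eq:var} applies.

If $2/7<\theta\le9/14$, write $\theta=7\alpha^2/2$ with $2/7<\alpha\le3/7$. Lemma~\ref{lem:key} gives $W=2-\alpha$. The function $\alpha^2(2-\alpha)^9$ is largest on $[0,2]$ at $\alpha=4/11$, so
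\[
5\theta W^9\le\frac{35}{2}\left(\frac4{11}\right)^2\left(\frac{18}{11}\right)^9<195 .
\]
If $\theta>9/14$, take $W=1/\theta$, for which $5\theta W^9<5(14/9)^8<172$.

In the last two cases $5\theta>1$ and $5\theta W^9<198<(9/5)^9$. Hence $W(5\theta)^\tau\le W(5\theta)^{1/9}\le9/5$. Therefore
\[
\log W+\tau\log\theta\le\log(9/5)+\tau\log(1/5)\le G(\tau)
\]
by~\eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:high}]
In statement~2 we have $\tau,\lambda\ge1$. So Lemma~\ref{lem:reduction} applies with $W=1/(z\zeta)$ and $\Gamma=0$.

For statement~3, put $c=1/(\lambda-1)>0$, $\xi=1-\tau=\Delta/(1-\delta)$ and $\Lambda=\ln(1/\xi)$. We may assume $\Lambda\ge2$. Write $z=e^{-x}$ and $\zeta=e^{-y}$. By Lemma~\ref{lem:reduction}, it suffices to find an admissible $W$ with
\[
\Phi:=\ln W-\tau x-\lambda y\le\max\{6c\,\xi^2\Lambda,\ 36\,\xi^2\}.
\]
The choice $W=1/(z\zeta)$ gives $\Phi=\xi x-y/c$. This is enough if $y\ge c\xi x$ or $x\le6c\xi\Lambda$. If $x\ge2$, then $W=2$ gives $\Phi<0$.

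In the remaining case take $K=\lceil2\Lambda/x\rceil\le3\Lambda/x$. Then $Ky\le3c\xi\Lambda\le x/2$, so $\rho=z\zeta^{-K}$ lies in $[e^{-x},e^{-x/2}]$. Consequently $\rho^K\le\xi$ and $x/4\le1-\rho\le x$. The last number $W$ in Lemma~\ref{lem:simple} satisfies
\[
zW\le\rho+\rho(1-\rho)(1+2\xi)\le1-(1-\rho)^2+2\xi x .
\]
Thus $\Phi\le\ln(zW)+\xi x\le3\xi x-x^2/16\le36\xi^2$.
\end{proof}

We now prove the reduction. Its idea is that of Blackwell's approachability theorem~\cite{Bla}, and the prices are updated by Zinkevich's projected gradient rule~\cite{Zin}.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
We may assume $\Gamma\le1$. Fix $\eps\in(0,1)$ and an integer $B$ with $\log(4B)\le\eps B$. Put $N=n-d$, $C=3+\tau+\lambda$ and $Q=[\eps,1/\eps]^2$. Let $k$ be the largest integer such that
\begin{equation}\label{eq:k}
kB\le N,\qquad kB(\tau+C\eps)\le s,\qquad kB(\lambda+C\eps)\le d .
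\end{equation}
For a fixed message, we describe a random attack that first delivers $k$ blocks of $B$ symbols.

\textbf{One block.} Before block $j$ the adversary is in some state $S$ and holds a point $\p_j\in Q$, with $\p_1=(1,1)$. Define $z,\zeta$ by $\p_j=(-\log z,-\log\zeta)$, and write $Z=Z_B(S)$. For each $\uu\in\{0,1\}^B$ with $f_S(\uu)>0$, fix a sequence of actions attaining $f_S(\uu)$. If it has $l$ actions $\Los$ and $e$ actions $\Del$, put
\[
\g(\uu)=(l/B-\tau,\ e/B-\lambda).
\]
By~\eqref{eq:adm} and the hypothesis,
\begin{equation}\label{eq:ratio}
\log\frac{2f_S(\uu)}{Z}\le B\bigl(\Gamma+\eps-\langle\p_j,\g(\uu)\rangle\bigr).
\end{equation}
The strings with $f_S(\uu)\ge Z/2$ contribute at least $Z/2$ to $Z$. The adversary picks one of them, $\uu_j$, with probability proportional to $\mu(\uu)f_S(\uu)$, and performs its sequence of actions. This probability is at most $2\mu(\uu_j)f_S(\uu_j)/Z$. With $\g_j=\g(\uu_j)$, inequality~\eqref{eq:ratio} gives
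\begin{equation}\label{eq:block}
\Pr[\uu_j\mid\uu_1,\dots,\uu_{j-1}]\le\mu(\uu_j)\,2^{B(\Gamma+\eps-\langle\p_j,\g_j\rangle)},
\qquad \langle\p_j,\g_j\rangle\le2 .
\end{equation}
Finally, $\p_{j+1}$ is the point of $Q$ nearest to $\p_j+\g_j/\sqrt k$.

\textbf{The budgets.} The coordinates of $\g_j$ are at least $-\tau$ and $-\lambda$. Together with $\langle\p_j,\g_j\rangle\le2$, this gives $\|\g_j\|\le H$ for a constant $H=H(\eps,\tau,\lambda)$. Projection onto $Q$ does not increase the distance to any $\p\in Q$, so
\[
\|\p_{j+1}-\p\|^2\le\|\p_j-\p\|^2+\frac2{\sqrt k}\langle\p_j-\p,\g_j\rangle+\frac{H^2}{k}.
\]
Summing over $j$, we get $\sum_j\langle\p-\p_j,\g_j\rangle\le\sqrt k\,(\eps^{-2}+H^2/2)$, which is at most $\eps k$ for large $n$. Let $\bar\g$ and $A$ be the averages of $\g_j$ and of $\langle\p_j,\g_j\rangle$ over $j\in[k]$. For every outcome of the attack,
\[
\langle\p,\bar\g\rangle-\eps\le A\le2\qquad\text{for all }\p\in Q .
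\]
The choices $\p=(1/\eps,\eps)$ and $\p=(\eps,1/\eps)$ show that both coordinates of $\bar\g$ are at most $C\eps$. By~\eqref{eq:k}, both budgets are respected. The choice $\p=(\eps,\eps)$ gives $\eps-A\le C\eps$.

After the last block, the adversary uses $\Ack$ until $N$ symbols have arrived. At most $N+d=n$ steps have passed by then, and $\Del$ is used in all remaining steps. The number of deletions is exactly $d$, so the attack is legal. It never uses the extension of the encoder beyond step $n$.

\textbf{Packing.} Let $\nu$ be the product of $k$ copies of $\mu$ and the uniform distribution on $\{0,1\}^{N-kB}$. By~\eqref{eq:block}, each received string $\y$ has probability at most $\nu(\y)\,2^{kB(\Gamma+C\eps)+N-kB}$. These probabilities sum to $1$ for each message, and different messages produce disjoint sets of received strings. Hence
\[
\log M\le kB(\Gamma+C\eps)+N-kB .
\]
Letting $n\to\infty$ and then $\eps\to0$, we have $N/n\to1-\delta$ and $kB/N\to1$. The claim follows.
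\end{proof}

\section{Lower bound on $R(\delta,\sigma)$}\label{sec:lower}

In this section $\Delta>0$. To \emph{push} a bit means to transmit it until a reply arrives, and to push a string means to push its bits in turn. At least $n-d-s\ge\Delta n$ steps are acknowledged. A sender who finishes early repeats the last bit until step $n$, which creates no new run.

We say that $\y$ \emph{stretches} $\x$ if $\y$ is obtained from $\x$ by lengthening some of its runs, possibly none. When $\x$ is pushed, the string that arrives stretches $\x$ and has length at most $|\x|+s$.

\subsection{A code that always retransmits}

The first code narrows the message down to a short list. The receiver then asks for a few bits of the message that separate the list, a device used in~\cite{GGZ}. Here both the question and the answer must cross a lossy link. This is possible because pushing preserves the number of runs.

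Fix $\alpha,\eps\in(0,1)$ and put $\beta=2-\alpha$, so that $\alpha\beta<1$. Let
\[
L=\lceil2/\eps\rceil,\qquad J=L^2\lceil\log n\rceil,\qquad n_0=n-d-s-J-2^{L^2}.
\]

\begin{lemma}\label{lem:list}
For large $n$, there are an integer $r$ and
\[
M=\left\lfloor2^{-\eps n}\,\frac{1-\alpha}{2n_0}\,\beta^{n_0}(\alpha\beta)^s\right\rfloor
\]
strings $\x_1,\dots,\x_M$ of length $n_0$, each starting with $0$ and having $r$ runs, such that every string of length at most $n_0+s$ stretches $\x_m$ for fewer than $L$ indices $m$.
\end{lemma}

Since $M\le2^n$, we may label the messages by $n$-bit strings.

\textbf{Encoding procedure:} The sender pushes $\x_m$. Next it pushes $J$ single bits, each opposite to the previous one, and records the $J$ replies. It reads them as $L^2$ positions in $[n]$. The bits of the label of $m$ in these positions form a number $t<2^{L^2}$. The sender pushes $t$ more single bits, again each opposite to the previous one. At most $n-d-s$ bits are pushed, so the procedure ends in time.

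\textbf{Replies and decoding procedure:} When run $r+1$ begins, the receiver lists all $m$ such that the first $r$ runs stretch $\x_m$. The list contains the true message and has fewer than $L$ members. The receiver chooses $L^2$ positions, with repetitions allowed, on which the labels in the list are pairwise distinct. It encodes them by $J$ bits and answers every symbol of run $r+i$ with the $i$th of these bits. All other replies are $0$. The final string has exactly $r+J+t$ runs. This reveals $t$, which identifies the message in the list.

The rate of this code tends to
\[
\Delta\log\beta+\sigma\log(\alpha\beta)-\eps=(1-\delta)(\log\beta+\tau\log\alpha)-\eps
\]
whenever this number is positive. By~\eqref{eq:var}, the lower bound in Theorem~\ref{th:main} follows once Lemma~\ref{lem:list} is proved.

We draw run lengths from a distribution whose convolution with a geometric distribution is again geometric. Such distributions are known from timing channels~\cite{AV,BA}. See also~\cite{BPCR} for sticky channels with random additive noise.

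\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $P(1)=1/\beta$ and $P(i)=(1-\alpha\beta)\beta^{-i}$ for $i\ge2$. Since $1-\alpha\beta=(\beta-1)^2$, these numbers sum to $1$. Induction on $k$ gives
\begin{equation}\label{eq:conv}
\sum_{i=1}^kP(i)\,\alpha^{k-i}=\beta^{-k}\qquad(k\ge1).
\end{equation}
Consider an infinite string that starts with $0$ and has independent run lengths with distribution $P$. Given its first $n_0$ symbols, a run ends at position $n_0$ with probability either $1/\beta$ or $1-1/\beta$. Both numbers are at least $(1-\alpha)/2$. So, for some $r\le n_0$, the string $\x$ formed by the first $r$ runs satisfies $\Pr[|\x|=n_0]\ge(1-\alpha)/(2n_0)$.

Let $\y$ have $r$ runs and length $n_0+j$, where $0\le j\le s$. Multiplying~\eqref{eq:conv} over the runs of $\y$ gives
\[
\alpha^j\Pr[\,|\x|=n_0\text{ and $\y$ stretches $\x$}\,]\le\beta^{-n_0-j}.
\]
Since $\alpha\beta<1$, it follows that $M\Pr[\,\y\text{ stretches }\x\mid|\x|=n_0\,]\le2^{-\eps n}$. For all other $\y$ of length at most $n_0+s$, this conditional probability is zero.

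Draw $\x_1,\dots,\x_M$ independently from the distribution of $\x$ conditioned on $|\x|=n_0$. A given $\y$ stretches $L$ of them with probability at most $2^{-\eps nL}\le2^{-2n}$. There are fewer than $2^{n+1}$ strings $\y$, so the union bound completes the proof.
\end{proof}

\subsection{A code that gives up}

Under constant retransmission the adversary can lengthen any run. A sender who stops after $K$ attempts knows that the run is short, at the risk that it does not arrive at all. Each such failure costs the adversary $K$ deletions. The second code exploits this.

Put $K=\lceil2/\Delta\rceil$, $k=\lfloor\Delta n/8\rfloor$ and $j=\lfloor\Delta n/(4K)\rfloor-1$. The messages are the words of length $k$ over the alphabet $\{\text{short},\text{long}\}$ with exactly $j$ letters ``long''. The receiver always replies with the parity of the number of runs of zeros it has received.

\textbf{Encoding procedure:} The sender pushes a $1$ and then treats the letters in order. For ``long'' it pushes $0^{K+1}1$. For ``short'' it makes the following attempt: it transmits $0$ until a reply arrives or $K$ steps have passed, and then pushes a $1$. The reply to this $1$ shows whether a new run of zeros has arrived. If not, the attempt has failed and is repeated.

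\textbf{Decoding procedure:} Each run of zeros is read as ``short'' if its length is at most $K$, and as ``long'' otherwise.

Every letter creates exactly one run of zeros, of the right kind. It remains to check that the sender finishes. A letter ``long'' uses $K+2$ acknowledged steps, and a successful attempt uses at most two. A failed attempt uses one acknowledged step and $K$ deletions. So the procedure needs at most
\[
1+2k+jK+d/K\le\Delta n
\]
acknowledged steps, and this many are available.

There are $\binom kj\ge(k/j)^j$ messages, and $2/\Delta\le K\le3/\Delta$. Hence
\[
R(\delta,\sigma)\ge\frac{\Delta}{4K}\log\frac K2\ge\frac{\Delta^2}{12}\log\frac1\Delta .
\]
This proves statement~1 of Theorem~\ref{th:high} and the lower bound in statement~3.

\section{Analysis of the weighted sets of outputs}\label{sec:analysis}

\subsection{Preliminaries}

The \emph{silent sequence} $X(S)$ of a state $S$ is the infinite sequence of bits that the sender would transmit from $S$ on if no reply ever came. The sender cannot distinguish $\Los$ from $\Del$, so either action just removes the first symbol of the silent sequence. We assume nothing about the silent sequence after an action $\Ack$. This is why the length of the replies does not matter.

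We repeatedly use the following observation. If a sequence of actions of weight $w$ leads from $S$ to $S'$ and delivers $\uu'$, then $f_S(\uu'\uu)\ge w f_{S'}(\uu)$.

For $a,b>0$, a bit $c$ and $B\ge1$, define
\[
V_c^B(S):=\sum_{\uu\in\{0,1\}^B,\ u_1=c}a^{B-r(\uu)}\,b^{r(\uu)-1}f_S(\uu).
\]
Thus each pair of equal neighbours in $\uu$ contributes a factor $a$, and each pair of different neighbours a factor $b$. The binomial theorem gives $\binom{B-1}{r-1}a^{B-r}b^{r-1}\le(a+b)^{B-1}$, and therefore
\begin{equation}\label{eq:ZV}
Z_B(S)\ge\frac{V_0^B(S)+V_1^B(S)}{2B\,(a+b)^{B-1}}.
\end{equation}

\subsection{High-level analysis}

Assume the hypotheses of Lemma~\ref{lem:key}. Then $z\zeta\ge\alpha$, so both $z$ and $\zeta$ exceed $\alpha$. Put $v=1-\alpha$ and take $a=1$, $b=v$. By~\eqref{eq:ZV}, we need to show that $V_0^B+V_1^B\ge1$.

For a fixed codeword, a sum of this kind can be handled one symbol at a time. A similar computation for insertions appears in~\cite[Lemma~3.2]{CDR}. With feedback, the sender can continue differently after a reply and after silence, so we need a stronger induction hypothesis. We bound $V_0^B$ and $V_1^B$ separately, by functions of the silent sequence alone.

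For an infinite binary sequence $X$, let $e_k^c(X)$ be the number of symbols $\bar c$ before the $k$th symbol $c$. Put $e_k^c(X)=\infty$ if $X$ has fewer than $k$ symbols $c$. With $\zeta^\infty=0$, define
\[
F_c(X):=v\sum_{k\ge1}\alpha^{k-1}\zeta^{\,e_k^c(X)}\in[0,1].
\]
Let $X^{[j]}$ be $X$ with its first $j$ zeros removed, or with all zeros removed if there are fewer than $j$.

\begin{proposition}\label{prop:F}
For every $X$, every bit $c$ and every $j\ge0$:
\begin{enumerate}
\item $F_c(cX)=v+\alpha F_c(X)$ and $F_c(\bar cX)=\zeta F_c(X)$;
\item $F_0(X)+F_1(X)\ge1$;
\item $F_1(X)\ge\zeta^j\bigl(1-F_0(X^{[j]})\bigr)$ and $1-F_0(X)\ge\alpha^j\bigl(1-F_0(X^{[j]})\bigr)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:VF}
For every state $S$, every bit $c$ and every $B\ge1$, we have $V_c^B(S)\ge F_c(X(S))$.
\end{proposition}

The proof of Proposition~\ref{prop:VF} treats a whole run at once. Suppose that, without errors, the sender would transmit $\ell$ zeros and then a one. If silence during this run makes the sender continue with zeros, the adversary can lengthen the run. If silence makes the sender switch to ones, the adversary can shorten it. The next inequality shows that the two options together always carry enough weight. In it, $E$ stands for the weight of the lengthened runs.

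\begin{proposition}\label{prop:scalar}
Let $\ell\ge1$ and $D\in\{1,2,\dots,\infty\}$. Let $E\ge v\zeta^D$ and $0\le\phi\le(\alpha/\zeta)^DE$. Put $t_j=\max\{0,1-E/z^j\}$ and
\[
T=v\sum_{j=1}^{\ell-1}\zeta^jt_j+\alpha^\ell t_\ell .
\]
Then $E+T\ge\alpha+v\phi$.
\end{proposition}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
The output produced by $B$ actions $\Ack$ has $f_S(\uu)=1$ and $\mu(\uu)\ge2^{-B}/(2B)$. So $2$ is admissible.

Some bit $c$ occurs at least $B$ times among the first $2B-1$ symbols of $X(S)$. Apply $\Los$ to its first $B$ copies and $\Del$ to the other symbols before them. This gives $f_S(c^B)\ge(z\zeta)^B$. Since $\mu(c^B)=1/(2B)$, the number $1/(z\zeta)$ is admissible.

For the last claim take $a=\zeta^{-K}$ and $b=a(1-\rho)/(1-\rho^K)$, so that $W=a+b$ and $\rho=az$. By~\eqref{eq:ZV}, it suffices to prove that $\max_cV_c^B(S)\ge1/a$ for all $S$ and $B$. We use strong induction on $B$.

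Let $c$ occur at least $K$ times among the first $2K-1$ symbols of $X(S)$. For $k\le\min\{K,B\}$, apply $\Los$ to the first $k-1$ copies of $c$, apply $\Ack$ to the $k$th copy, and delete the symbols $\bar c$ before it. This delivers $c^k$, has weight at least $z^{k-1}/a$, and leads to a state $S_k$. Call $k$ \emph{terminal} if $k=B$ or $V_c^{B-k}(S_k)\ge1/a$.

If $k$ is terminal, the strings beginning with $c^k$ contribute at least $\rho^{k-1}/a$ to $V_c^B(S)$. If $k$ is not terminal, then $V_{\bar c}^{B-k}(S_k)\ge1/a$ by induction. In that case the strings beginning with $c^k\bar c$ contribute at least $(b/a)\rho^{k-1}/a$.

Suppose that there is a terminal index, and let $k$ be the first. Since $b/a\ge1-\rho$,
\[
aV_c^B(S)\ge(1-\rho)\sum_{i=1}^{k-1}\rho^{i-1}+\rho^{k-1}=1 .
\]
If there is none, then $K<B$ and $aV_c^B(S)\ge(b/a)\sum_{i=1}^K\rho^{i-1}=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
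Propositions~\ref{prop:VF} and~\ref{prop:F}.2 give $V_0^B(S)+V_1^B(S)\ge1$. Now apply~\eqref{eq:ZV} with $a+b=2-\alpha$.
\end{proof}

\subsection{Proofs of propositions}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
Statement~1 is immediate from the definition.

For statement~2, let $\Psi=F_0+F_1-1\ge-1$. Since $\zeta\ge\alpha$, statement~1 gives $\Psi(cX)\ge\alpha\Psi(X)$. Iterating, we get $\Psi\ge-\alpha^k$ for every $k$, so $\Psi\ge0$.

For statement~3, removing at most $j$ zeros lowers each $e_k^1$ by at most $j$. Hence $F_1(X)\ge\zeta^jF_1(X^{[j]})$, and statement~2 gives the first inequality. Next, $e_k^0(X^{[j]})=e_{j+k}^0(X)$, and the first $j$ terms of $F_0(X)$ sum to at most $1-\alpha^j$. Thus $F_0(X)\le1-\alpha^j+\alpha^jF_0(X^{[j]})$, which is the second inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Put $q=\alpha/z$ and $\kappa=\alpha/\zeta$. Both lie in $(\alpha,1)$, and $q\kappa=\gamma$. Recall that $\gamma\le\alpha$, $\gamma\le2/7$ and $v\ge4/7$. In particular, $\gamma/v\le1/2$.

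\textbf{Case} $v\zeta\le\alpha$. Here $\kappa\ge v$, so $\alpha<q\le\gamma/v$. From $\zeta^jt_j\ge\alpha^jt_j\ge\alpha^j-Eq^j$ we get
\[
T\ge\alpha-E\left(v\sum_{j=1}^{\ell-1}q^j+q^\ell\right)\ge\alpha-E\,\frac{vq}{1-q},
\]
where the second step uses $v\ge1-q$. Also $v\phi\le v\kappa E$. So it suffices to show that
\begin{equation}\label{eq:convex}
\frac{vq}{1-q}+\frac{v\gamma}{q}\le1 .
\end{equation}
The left-hand side is convex in $q$, so we check the two endpoints. At $q=\alpha$ it equals $\alpha+v\gamma/\alpha\le1$. At $q=\gamma/v$, inequality~\eqref{eq:convex} is equivalent to
\[
\frac1v+\frac1{1-v^2}\le\frac1\gamma .
\]
If $\alpha\le2/7$, then $\gamma=1-v$, and this reduces to $v^2\ge1/2$, which holds because $v\ge5/7$. Otherwise $1/\gamma=7/2$ and $4/7\le v\le5/7$. The left-hand side is convex in $v$, and its values $7/4+49/33$ and $7/5+49/24$ at the endpoints are both below $7/2$.

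\textbf{Case} $v\zeta>\alpha$. Now $T\ge\alpha t_1$, both for $\ell=1$ and for $\ell\ge2$. Hence
\begin{equation}\label{eq:max}
E+T-\alpha\ge\max\{(1-q)E,\ E-\alpha\}.
\end{equation}
If $v\kappa^D\le1-q$, the first term is at least $v\phi$, and we are done.

Suppose that $v\kappa^D>1-q$, so that $D$ is finite. Then $q+v\alpha/q\ge q+v\kappa>1$. This says that $(q-\alpha)(q-v)>0$, so $q>v$. It follows that $v\kappa<\gamma$ and $\kappa<1/2$, whence $D\kappa^D\le\kappa$. By Bernoulli's inequality,
\[
q^D\ge1-D(1-q)\ge1-Dv\kappa^D\ge1-\gamma .
\]
Since $\zeta=(\alpha/\gamma)q$ and $\alpha/\gamma\ge1$, we obtain $E\ge v\zeta^D\ge v(\alpha/\gamma)(1-\gamma)$. Therefore
\[
E-v\phi\ge(1-\gamma)E\ge\alpha\,\frac{v(1-\gamma)^2}{\gamma}\ge\alpha\cdot\frac47\cdot\frac{25}{49}\cdot\frac72>\alpha .
\]
So the second term in~\eqref{eq:max} is at least $v\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:VF}]
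We use strong induction on $B$, for all states and both bits at once. By symmetry let $c=0$, and write $X=X(S)$.

If $X$ has no zero, then $F_0(X)=0$. If $X$ begins with $e$ ones, we delete them. This has weight $\zeta^e$, and by Proposition~\ref{prop:F}.1 the same factor appears in $F_0(X)$. So we may assume that $X$ begins with $0$.

Let $S_i$ be the state reached from $S$ by $i$ actions $\Ack$. If $B$ such actions deliver $0^B$, then $V_0^B(S)\ge1\ge F_0(X)$. This covers $B=1$. Otherwise there is an $\ell\in[B-1]$ such that the first $\ell$ actions deliver $0^\ell$ and $X(S_\ell)$ begins with $1$. Put
\[
Y_j=X(S_{\ell-j})\quad(0\le j\le\ell),\qquad E=\max_{0\le j\le\ell}z^jF_0\bigl(Y_j^{[j]}\bigr).
\]
We split the sum $V_0^B(S)$ according to the length of the first run.

For $0\le j<\ell$, the strings beginning with $0^{\ell-j}1$ contribute at least $vV_1^{B-\ell+j}(S_{\ell-j})$. By induction, this is at least $vF_1(Y_j)$.

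The strings beginning with $0^{\ell+1}$ contribute at least $E$. To see this, fix $j\le\ell$ with $F_0(Y_j^{[j]})>0$. From $S_{\ell-j}$, apply $\Los$ to the next $j$ zeros and $\Del$ to the ones before them. Let $e$ be the number of these ones. Counting from $S$, we have delivered $0^\ell$ with weight $z^j\zeta^e$. The new state $S'$ satisfies $1^eX(S')=Y_j^{[j]}$. By induction, the contribution is at least
\[
z^j\zeta^eV_0^{B-\ell}(S')\ge z^j\zeta^eF_0(X(S'))=z^jF_0\bigl(Y_j^{[j]}\bigr).
\]

Put $\phi=1-F_1(Y_0)$ and $t_j=\max\{0,1-E/z^j\}$. By the definition of $E$, we have $1-F_0(Y_j^{[j]})\ge t_j$. Adding the contributions and using Proposition~\ref{prop:F}.3 and $Y_\ell=X$, we get
\[
V_0^B(S)\ge E+v(1-\phi)+v\sum_{j=1}^{\ell-1}\zeta^jt_j,
\qquad
F_0(X)\le1-\alpha^\ell t_\ell .
\]
Thus $V_0^B(S)-F_0(X)\ge E+T-\alpha-v\phi$, with $T$ as in Proposition~\ref{prop:scalar}.

It remains to verify the hypotheses of that proposition. If $Y_0$ has no zero, then $\phi=0$ and we take $D=\infty$. Otherwise $Y_0=1^DY'$, where $D\ge1$ and $Y'$ begins with $0$. Proposition~\ref{prop:F} gives
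\[
E\ge F_0(Y_0)=\zeta^DF_0(Y')\ge v\zeta^D
\]
and
\[
\phi=\alpha^D\bigl(1-F_1(Y')\bigr)\le\alpha^DF_0(Y')\le(\alpha/\zeta)^DE .
\]
So $V_0^B(S)\ge F_0(X)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the maximal rate of binary feedback deletion codes with lost acknowledgments for $\sigma\le\min\{\delta,(1-\delta)/9\}$. In that range no reaction to silence beats plain retransmission, and one-bit replies suffice. For fixed $\delta>1/2$, we have also found the order at which the rate vanishes as $\sigma\uparrow1-\delta$.

Our results do not give the whole function $R(\delta,\sigma)$. The constant $1/9$ comes from the proof, and we do not know where $R(\delta,\delta)$ first exceeds $1-h(\delta)$. Nor do we know its order as $\delta\uparrow1/2$. The code attaining~\eqref{eq:main} is obtained by random choice, and an efficient construction would be of interest. Finally, one may also allow insertions on the forward link. A formula for that model would contain both~\eqref{eq:main} and the rate found in~\cite{MPVW}.

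\end{document}
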